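# LIMITS ON EMPIRICAL BAYES RATES WITH NON-IDENTICAL COMPONENTS

Claude

*Autonomous unpublished manuscript*

## —CASE OF EXPONENTIAL FAMILIES—

## Abstract

We study squared-error empirical Bayes estimation of the natural parameter of a known exponential family $e^{\theta x}\nu(dx)/M(\theta)$ when the sample sizes are bounded but unequal. Let $N_n$ count those of the $n$ past samples which are at least as large as the present one. For priors on a compact interval inside the natural parameter space, the minimax regret is at least $(N_n+n^{\tau_n})^{-1-o(1)}$, where $\tau_n$ is computed from the complex zeros of $M$. This bound is attained whenever $\nu$ has a log-concave density. Among carriers $\nu$ with tails $O(\exp\{-|x|^\beta\})$ for some $\beta>1$, only the normal permits a rate $n^{-c}$ for every bounded sequence of sample sizes. For each of the others the regret can be as large as $\exp\{-C\log n/\log\log n\}$. We then allow all priors satisfying a bound on $\mathrm E|\theta|^{2+\gamma}$, and take the carrier to be normal times a nonconstant weight bounded away from $0$ and $\infty$. With past samples of size $k$ and a larger present sample, the minimax regret is $\exp\{-(2d+o(1))(k\log n)^{1/2}\}$, where $d$ is the distance from the zeros of $M$ to the real axis.

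## 1. Introduction

This paper concerns empirical Bayes problems whose components have a common prior but different sample sizes. Asymptotically optimal rules, without rates, were given by O'Bryan [8] for discrete exponential families and by O'Bryan and Susarla [10] for certain continuous ones. For a normal mean and sample sizes at most $\bar m$, O'Bryan and Susarla [9] obtained the rate $(\log n)^2n^{-a/((2+a)\bar m)}$, $0<a<1$, for priors on $[0,1]$. They also obtained a logarithmic rate under a moment condition, and they suggested that similar results might hold in other exponential families.

The theory for equal sample sizes supports this suggestion. Singh [14] obtained rates close to $n^{-1}$ in continuous exponential families under regularity conditions. For a bounded normal mean the minimax regret is now known to be of order $n^{-1}(\log n/\log\log n)^2$ (Polyanskiy and Wu [12], Chen and Wu [4]). For unequal normal variances, Jiang [6] and Soloff, Guntuboyina and Sen [15] bound the regret averaged over the components. These results do not cover a present sample which is larger than the past ones, and we know of no earlier minimax rates for that problem in general exponential families.

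Our purpose is to determine how far the polynomial rate of [9] extends. We estimate the natural parameter, which is the mean in the normal case. The answer depends on the complex zeros of the moment generating function. For a large class of families it is negative, even when the present sample has only one more observation than the past samples.

Let $\nu$ be a known nondegenerate probability measure on the line, and put $M(z)=\int e^{zx}d\nu(x)$. Let $(a_-,a_+)$ be the interior of the real interval on which $M$ is finite. The unobserved $\theta_j$ are iid $G$. Given $\theta_j=\theta$, the $j$th component supplies $m(j)\le\bar m$ independent observations with $\nu$-density $e^{\theta x}/M(\theta)$. We write

$$m=m(n+1),\qquad N_n=\#\{j\le n: m(j)\ge m\}.$$

The sum of $k$ observations is sufficient. Its marginal law $P_{k,G}$ has density

$$p_{k,G}(y)=\int e^{\theta y}M(\theta)^{-k}dG(\theta)$$

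with respect to the $k$-fold convolution $\nu_k$ of $\nu$. The Bayes rule in the present problem is $t_G=p_{m,G}'/p_{m,G}$, applied to the present sum $Y_{n+1}$. For a rule $t_n$ based on all $n+1$ samples, the regret (risk minus Bayes risk) and the minimax regret over a class $\mathcal G$ are

$$D_n(t_n,G)=\mathrm E[(t_n-t_G(Y_{n+1}))^2],\qquad D_n(\mathcal G)=\inf_{t_n}\sup_{G\in\mathcal G}D_n(t_n,G).\tag{1.1}$$

DEFINITION. The sequence $\{t_n\}$ is a.o. $(e(n))$ at $G$ if $D_n(t_n,G)=O(e(n))$. The implied constant may depend on $G$.

The obstruction can be described briefly. A statistic of $k$ observations has expectation $\Phi(\theta)/M(\theta)^k$ with $\Phi$ analytic, while the Bayes rule calls for functions of the form $\Psi(\theta)/M(\theta)^m$. If $k<m$, a zero of $M$ gives the latter a pole of higher order than the former can have.

Section 2 contains a two-point inequality. Section 3 gives a lower bound for priors on a compact interval and arbitrary $\nu$. Section 4 attains it for log-concave $\nu$ and derives the characterization of the normal law. Section 5 treats weighted normal carriers under a moment condition.

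Several of the tools are borrowed. The duality between two-point bounds and bias-variance problems goes back to Donoho and Liu [5]. We use it as developed by Polyanskiy and Wu [11], who also combine it with complex analysis. Harmonic measure as the exponent of analytic continuation is classical (see Trefethen [16]). Rates of the form $\exp\{-c(\log n)^{1/2}\}$ are familiar from normal deconvolution of analytic densities (Butucea and Tsybakov [3]). The facts used about harmonic measure are in Ransford [13].

Throughout, limits are as $n\to\infty$, and the sample sizes may depend on $n$. Positive constants $c,C$ may depend on $\nu$, $\bar m$ and auxiliary quantities held fixed, but not on $n$ or the sample sizes.

## 2. A two-point inequality

Fix a prior $G_0$ with finite second moment, and let expectations refer to $G_0$. For measurable $v$ with $|v|\le1/2$, let $G_1$ be the prior proportional to $(1+v)G_0$. With $Y$ the sum of $k$ observations, put

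$$\chi_k(v)^2=\mathrm E\big[(\mathrm E[v(\theta)\mid Y])^2\big].$$

Conditioning on $Y$ is the same as conditioning on the $k$ observations. Hence $\chi_k(v)$ is nondecreasing in $k$, and it is at most $\sup|v|$. For $k=m$, Bayes' formula gives

$$t_{G_1}(Y)-t_{G_0}(Y)=\frac{\mathrm{Cov}(\theta,v(\theta)\mid Y)}{1+\mathrm E[v(\theta)\mid Y]}.\tag{2.1}$$

For a bounded interval $I$ define

$$\Psi(z)=\int_I(z-t_{G_0}(y))e^{zy}d\nu_m(y),\qquad T=\Psi/M^m.\tag{2.2}$$

The function $\Psi$ is entire, and $|\Psi(z)|\le C(1+|z|)e^{C|\mathrm{Re}\,z|}$. For any nonreal $z_0$, we can choose $I$ so that $\Psi(z_0)\ne0$. Indeed, as $I$ shrinks to a point $y$ of the support of $\nu_m$,

$$\Psi(z_0)/\nu_m(I)\to(z_0-t_{G_0}(y))e^{z_0y}\ne0.$$

LEMMA 2.1. *If $\sum_{j\le n}\chi_{m(j)}(v)^2\le2$, then every rule satisfies*

$$\max\{D_n(t_n,G_0),D_n(t_n,G_1)\}\ge c\Big(\int Tv\,dG_0\Big)^2\tag{2.3}$$

*with an absolute constant $c$.*

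PROOF. The likelihood ratio for one component of size $k$ is $(1+\mathrm E[v\mid Y])/(1+\mathrm E[v])$. It is at least $1/3$, and its variance is at most $4\chi_k(v)^2$. The likelihood ratio for the whole past therefore has second moment at most $e^8$. Consequently the two laws $Q_0,Q_1$ of the past satisfy $\int\min(dQ_0,dQ_1)\ge(2e^8)^{-1}$.

Adding the two regrets and using $(t-a)^2+(t-b)^2\ge(a-b)^2/2$, we find that their sum is at least $c\,\mathrm E[(t_{G_1}(Y)-t_{G_0}(Y))^2]$. By (2.1) and the Schwarz inequality, this is at least a constant times the square of

$$\mathrm E[1_I(Y)\,\mathrm{Cov}(\theta,v\mid Y)]=\mathrm E[1_I(Y)(\theta-t_{G_0}(Y))v(\theta)]=\int Tv\,dG_0.\qquad\square$$

## 3. Lower bounds under the assumption $\Theta=[-1,1]$

In this section and the next, $\mathcal G$ is the class of all priors on $\Theta=[-1,1]\subset(a_-,a_+)$, and $\nu$ has mean zero. Any nondegenerate compact interval inside $(a_-,a_+)$ is reduced to this case by tilting, scaling and translating $\nu$. Let

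$$S=\{z:(a_--1)/2<\mathrm{Re}\,z<(a_++1)/2\},\qquad Z=\{z\in S:M(z)=0\}.$$

The set $Z$ contains no real point.

If $S\ne\mathbb C$, let $\omega$ be the bounded harmonic function on $S\setminus\Theta$ with boundary values $0$ on $\Theta$ and $1$ on $\partial S$. Mapping $S\setminus\Theta$ conformally onto an annulus shows that the level sets of $\omega$ are Jordan curves in $S$ surrounding $\Theta$.

If $S=\mathbb C$, let $g(z)=\log|z+(z^2-1)^{1/2}|\ge0$ be the Green function of $\Theta$, and put

$$\Lambda(r)=\max\{\log M(r),\log M(-r)\},\qquad r_n=\Lambda^{-1}(\log n).$$

The function $\Lambda$ is convex and increasing on $[0,\infty)$, with $\Lambda(0)=0$. Thus $r_n\to\infty$, $r_n\le C\log n$, and $|M(z)|\le e^{\Lambda(|z|)}$.

For large real $n$ define

$$\tau_n=\begin{cases}1&\text{if }Z=\emptyset,\\ \min_Z\omega&\text{if }Z\neq\emptyset,\ S\ne\mathbb C,\\ (\min_Zg)/\log r_n&\text{if }Z\ne\emptyset,\ S=\mathbb C.\end{cases}\tag{3.1}$$

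The minima are attained and positive, and $n^{\tau_n}\to\infty$ in every case. Let $G_*$ denote the arcsine law on $\Theta$.

LEMMA 3.1. *Let $dG_0/dG_*$ be bounded away from $0$ and $\infty$, and let $0<\delta\le1/2$ and $\eta>0$. For all large $n$ there is a $v$ with $|v|\le\delta$ such that every rule satisfies*

$$\max\{D_n(t_n,G_0),D_n(t_n,G_1)\}\ge c\min\{(N_n+1)^{-1},\,n^{-(1+\eta)\tau_n}\}.$$

PROOF. Let $z_0$ attain the minimum in (3.1), or be any nonreal point if $Z=\emptyset$. Choose $I$ so that $\Psi(z_0)\neq0$. Put

$$k_1=m-1,\qquad k_2=\bar m,\qquad\varepsilon_1=n^{-1/2},\qquad\varepsilon_2=(N_n+1)^{-1/2},$$

where a sum of no observations is zero. For real $\xi_l\in L_2(P_{k_l,G_0})$, $l=1,2$, write

$$\Phi_l(z)=\int\xi_l(y)e^{zy}d\nu_{k_l}(y),\qquad h_l=\Phi_l/M^{k_l}.$$

Thus $h_l(\theta)=\mathrm E[\xi_l(Y)\mid\theta]$.

*Step 1: duality.* On $L_1(G_0)$ consider the seminorm

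$$q(\phi)=\inf_{\xi_1,\xi_2}\{\delta\|\phi-h_1-h_2\|_1+\varepsilon_1\|\xi_1\|_2+\varepsilon_2\|\xi_2\|_2\},$$

and let $\Delta=q(T)$. By the Hahn–Banach theorem, some linear functional dominated by $q$ takes the value $\Delta$ at $T$. Since $q(\phi)\le\delta\|\phi\|_1$, it has the form $\int\phi v\,dG_0$ with $|v|\le\delta$. Since $q(h_l)\le\varepsilon_l\|\xi_l\|_2$ for every $\xi_l$, we have $\chi_{k_l}(v)\le\varepsilon_l$. Therefore

$$\sum_{j\le n}\chi_{m(j)}(v)^2\le n\varepsilon_1^2+N_n\varepsilon_2^2\le2,$$

and Lemma 2.1 bounds the larger regret below by $c\Delta^2$.

Because $\|h_l\|_1\le\|\xi_l\|_2$, we have

$$\Delta\ge\min\{\delta,\varepsilon_1,\varepsilon_2\}\|T\|_1\ge cn^{-1/2}.\tag{3.2}$$

This settles the case $Z=\emptyset$. Assume now that $Z\ne\emptyset$, and fix $\xi_1,\xi_2$ for which the expression defining $q(T)$ is at most $2\Delta$.

*Step 2: the pole.* The Schwarz inequality gives

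$$|\Phi_l(z)|^2\le\|\xi_l\|_2^2\int\frac{e^{2y\,\mathrm{Re}\,z}}{p_{k_l,G_0}(y)}\,d\nu_{k_l}(y).\tag{3.3}$$

For each $\kappa>0$ we have $p_{k,G_0}(y)\ge c_\kappa e^{(1-\kappa)|y|}$. Hence $\Phi_l$ is analytic in $S$ and is bounded by $C\|\xi_l\|_2$ on each compact subset. So the function

$$F=M^{\bar m}(T-h_1-h_2)=\Psi M^{\bar m-m}-\Phi_1M^{\bar m-m+1}-\Phi_2$$

is analytic in $S$, and $\int|F|\,dG_*\le C\Delta$.

Let $J$ be the order to which $M^{\bar m-m}$ vanishes at $z_0$. At $z_0$, the $J$th derivative of the first term of $F$ is a nonzero constant. That of the second term is zero, and that of the third is at most $C\Delta/\varepsilon_2$ in modulus. Therefore either $\Delta\ge c\varepsilon_2$, in which case the lemma holds, or $|F^{(J)}(z_0)|\ge c$. In the latter case, by Cauchy's inequality, any fixed small disc about $z_0$ contains a point $z$ with $|F(z)|\ge c$. This last constant depends on the disc.

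*Step 3: two constants.* Let $U$ be a Jordan domain containing $\Theta$ and $z$, with compact closure in $S$. By (3.2) and (3.3), there is a constant $C_U$ such that $|F|\le C_U\Delta n^{1/2}$ on $\partial U$.

Consider harmonic measure for $U\setminus\Theta$ at $z$. Let $\alpha$ be the mass it gives to $\partial U$, and let $\sigma$ be its restriction to $\Theta$. The measure $\sigma$ is dominated by harmonic measure for the complement of $\Theta$ in the Riemann sphere. Thus $\sigma\le CG_*$, with $C$ independent of $U$. By subharmonicity and Jensen's inequality,

$$\log|F(z)|\le\alpha\log(C_U\Delta n^{1/2})+(1-\alpha)\log\frac{C\Delta}{1-\alpha}.$$

It follows that

$$\Delta\ge c\,(C_Un^{1/2})^{-\alpha}.\tag{3.4}$$

If $S\neq\mathbb C$, take $U=\Theta\cup\{\omega<1-\kappa\}$. Then $\alpha=\omega(z)/(1-\kappa)$, which is less than $(1+\eta)\tau_n$ when $\kappa$ and the disc are small.

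If $S=\mathbb C$, put $s=r_n/\log r_n$ and take $U=\{g<\log s\}\subset\{|z|\le s\}$. Then $\alpha=g(z)/\log s$ and $\log s\sim\log r_n$. By (3.3) and the bounds on $\Psi$ and $M$, we may take $C_U=C\exp\{C\Lambda(2s)\}$. This is $n^{o(1)}$, since convexity gives $\Lambda(2s)\le(2s/r_n)\log n$.

In both cases (3.4) yields $\Delta^2\ge cn^{-(1+\eta)\tau_n}$ if the disc is small enough. $\square$

THEOREM 3.1. *For every $\nu$ as above and all sample sizes bounded by $\bar m$,*

$$D_n(\mathcal G)\ge(N_n+n^{\tau_n})^{-1-o(1)}.\tag{3.5}$$

*If $e(n)>0$ and some $\{t_n\}$ is a.o. $(e(n))$ at every $G\in\mathcal G$, then $e(n)$ satisfies the same lower bound.*

PROOF. The first assertion follows from Lemma 3.1. For the second, retract $t_n$ to $\Theta$, which does not increase its regret. Index the priors proportional to $(1+v)G_*$ by the open ball $\|v\|_\infty<1/2$ of $L_\infty(G_*)$. Each $D_n(t_n,\cdot)$ is continuous on this ball. By Baire's theorem, there are a smaller ball and a constant $C$ such that $D_n(t_n,\cdot)\le Ce(n)$ on that ball for all $n$. Apply Lemma 3.1 with $G_0$ at its centre and $\delta$ small. $\square$

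## 4. Attainment of the bound for log-concave carriers

Suppose now that $\nu$ has a log-concave Lebesgue density. The density $u_k$ of $\nu_k$ is then log-concave, bounded, and positive near zero. Write $\mathrm{Hel}$ for Hellinger distance. The following lemma carries an error at sample size $k$ over to sample size $m$.

LEMMA 4.1. *Let $1\le k\le m$ and $0<\eta<1$. Put $\tau=1$ if $k=m$, and $\tau=\tau_{\varepsilon^{-2}}$ otherwise. For all sufficiently small $\varepsilon$, and all $G,G'\in\mathcal G$ with $\mathrm{Hel}(P_{k,G},P_{k,G'})\le\varepsilon$,*

$$\int(t_G-t_{G'})^2dP_{m,G}\le C\varepsilon^{2(1-\eta)\tau}.\tag{4.1}$$

PROOF. Let $\mu=(G-G')/M^k$, and put

$$f(x)=\int e^{\theta x}d\mu,\qquad w(x)=\int e^{\theta x}d(G+G'),\qquad F_l(y)=\int\theta^lM^{k-m}e^{\theta y}d\mu\quad(l=0,1).$$

For each $j\le\bar m$, the function $w$ is comparable to $p_{j,G}+p_{j,G'}$. Thus the hypothesis gives $\int f^2u_k/w\le C\varepsilon^2$. Moreover,

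$$t_G-t_{G'}=\frac{F_1-t_{G'}F_0}{p_{m,G}}=\frac{F_1-t_GF_0}{p_{m,G'}}.$$

Since both rules are bounded by one,

$$\text{lhs of (4.1)}\le C\int(F_0^2+F_1^2)\,u_m/w.\tag{4.2}$$

Introduce the Cauchy transform

$$K_y(z)=\frac1{w(y)}\int\frac{e^{\theta y}}{z-\theta}\,d\mu(\theta),$$

which satisfies $|K_y(z)|\le C/\mathrm{dist}(z,\Theta)$. Let $\Gamma$ surround $\Theta$, and suppose $M^{k-m}$ is analytic on and inside $\Gamma$. Then

$$F_l(y)=\frac{w(y)}{2\pi i}\oint_\Gamma z^lM^{k-m}K_y\,dz=\frac{w(0)}{2\pi i}\oint_\Gamma z^lM^{k-m}e^{zy}K_0\,dz.\tag{4.3}$$

For $\mathrm{Re}\,z>1$ we also have $K_y(z)=w(y)^{-1}\int_0^\infty e^{-zx}f(y+x)dx$. Suppose that $u_k(y+x)\ge\lambda e^{-sx}$ for $0\le x\le X$, where $s>1$. Apply the Schwarz inequality on $[0,X]$, and use $|f(y+x)|\le Cw(y+x)\le Ce^xw(y)$. This gives

$$|K_y(z)|\le C\varepsilon\Big(\frac{X}{\lambda w(y)}\Big)^{1/2}+\frac{Ce^{-(s-1)X/2}}{s-1}\qquad\text{for }\mathrm{Re}\,z\ge\frac{1+s}2.\tag{4.4}$$

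The reflected estimate holds to the left of $\Theta$. Below, $\kappa>0$ is fixed and sufficiently small in terms of $\eta$.

*Case 1: $S\ne\mathbb C$.* By reflection we may assume $a_+<\infty$. By concavity, the slope of $\log u_k$ is at least $-a_+$ on its support. If $a_-$ is finite, the slope is also at most $|a_-|$. For $x,y\ge0$ we therefore have

$$u_k(y+x)\ge ce^{-a_+y}e^{-a_+x},\qquad u_k(y-x)\ge ce^{-a_+y}e^{-|a_-|x},$$

the second inequality being used only when $a_-$ is finite.

Put $\varepsilon_y^2=\varepsilon^2e^{a_+y}/w(y)$. If $\varepsilon_y<1$, take $X=2\log(1/\varepsilon_y)/(s-1)$ in (4.4) and in its reflection. This gives $|K_y|\le C\varepsilon_y^{1-\kappa}$ on $\partial S$. Since $K_y$ is bounded by $C$ on $\{\omega\ge\kappa\}$, the two-constants theorem gives $|K_y|\le C\varepsilon_y^{\omega-\kappa}$ there.

Take $\Gamma=\{\omega=\tau-\kappa\}$ and put $\sigma=\tau-2\kappa$. The first formula in (4.3) gives $|F_l(y)|\le Cw(y)\varepsilon_y^\sigma$. This bound is trivially true when $\varepsilon_y\ge1$. Since $w(y)\le2e^y$ for $y\ge0$, the half-line $y\ge0$ contributes to (4.2) at most

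$$C\varepsilon^{2\sigma}\int_0^\infty w(y)^{1-\sigma}e^{\sigma a_+y}u_m(y)\,dy\le C\varepsilon^{2\sigma}M(1-\sigma+\sigma a_+)^m.$$

The last factor is finite because $1<1-\sigma+\sigma a_+<a_+$.

If $a_-$ is finite, the half-line $y\le0$ is handled symmetrically. If $a_-=-\infty$, the second formula in (4.3) gives $|F_l(y)|\le C\varepsilon^\sigma e^{C|y|}$. This suffices, because $w(y)\ge2e^{-|y|}$ and all exponential moments of $u_m$ on the negative half-line are finite.

*Case 2: $S=\mathbb C$.* Put $\ell=\log(1/\varepsilon)$ and $r=\Lambda^{-1}(2\ell)$. By reflection, assume $\log M(r)=2\ell$. Then

$$\int_0^\infty e^{-x}\{e^{(r+1)x}u_k(x)\}\,dx\ge e^{2\ell}-1.$$

For small $\varepsilon$, the function in braces therefore exceeds $e^\ell\sup u_k$ at some point. That point is at least $X=\ell/(r+1)$. By log-concavity, $u_k(x)\ge u_k(0)e^{-(r+1)x}$ on $[0,X]$. Taking $s=2r+3$ in (4.4), we obtain

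$$|K_0(z)|\le C\varepsilon\ell^{1/2}\qquad\text{for }\mathrm{Re}\,z\ge R:=r+2.$$

On the domain $\{\mathrm{Re}\,z<R,\ g(z)>\kappa\}$, consider the bounded harmonic function

$$\alpha(z)=1-\frac{g(2R-z)-g(z)+\kappa}{g(2R-2)}.$$

On the line $\mathrm{Re}\,z=R$ we have $2R-z=\bar z$, so $\alpha\le1$. On the ellipse $\{g=\kappa\}$ we have $\mathrm{Re}(2R-z)\ge2R-2$, so $\alpha\le0$. The maximum principle gives $|K_0|\le C(\varepsilon\ell^{1/2})^{\alpha}$ throughout the domain. Uniformly for $|z|\le r/\log r$,

$$\alpha(z)=\frac{g(z)-\kappa+o(1)}{(1+o(1))\log r}\qquad(\varepsilon\to0).\tag{4.5}$$

If $k<m$ and $Z\ne\emptyset$, take the fixed ellipse $\Gamma=\{g=\min_Zg-\kappa\}$. By (4.3) and (4.5), $|F_l(y)|\le C\varepsilon^{(1-\eta)\tau}e^{C|y|}$. Now (4.2) proves (4.1).

Otherwise take the circle $\Gamma=\{|z|=r'\}$ with $r'=r/\log r$. On it $\alpha=1-o(1)$. If $k<m$, then $M$ has no zeros, and the Borel–Carathéodory inequality gives $|\log M|\le2\Lambda(2r')$ on $\Gamma$. For $k=m$ as well, it follows that

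$$|F_l(y)|\le Cr'^2e^{2\bar m\Lambda(2r')}e^{r'|y|}\varepsilon^{1-o(1)}.$$

Finally, $\int e^{(2r'+1)|y|}u_m(y)dy\le2e^{m\Lambda(2r'+1)}$. Since $r'=O(\ell)$ and, by convexity, $\Lambda(2r'+1)=o(\ell)$, the bound (4.2) is $\varepsilon^{2-o(1)}$. $\square$

It remains to estimate $P_{k,G}$. We use the Le Cam–Birgé theorem [2] in the following form. Suppose a family of laws is covered by at most $\exp\{n\varepsilon^2\}$ Hellinger balls of radius $\varepsilon$, where $n\varepsilon^2\ge1$. Then $n$ iid observations yield an estimate in the family which is within $C\varepsilon$ of the true law with probability at least $1-\exp\{-n\varepsilon^2\}$. Here $C$ is absolute.

For measurable $|\phi|\le1$, the function $M(z)^{-k}\int\phi(y)e^{zy}d\nu_k(y)$ is analytic and uniformly bounded in a fixed ellipse about $\Theta$. Its $j$th Chebyshev coefficient is therefore at most $Ce^{-cj}$. Consequently, if the first $C\log(1/\varepsilon)$ Chebyshev moments of two priors agree to within $c\varepsilon^2$, their marginals are within $\varepsilon^2/2$ in total variation, and so within $\varepsilon$ in Hellinger distance. Rounding these moments shows that $\{P_{k,G}\}$ has Hellinger entropy $O(\log^2(1/\varepsilon))$. Thus $n$ independent sums of $k$ observations give $\hat G\in\mathcal G$ such that, for large $n$ and uniformly in $G$,

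$$\mathrm P[\mathrm{Hel}(P_{k,\hat G},P_{k,G})>Cn^{-1/2}\log n]\le n^{-1}.\tag{4.6}$$

If $N_n<n^{\tau_n}$, construct $\hat G$ from the first observation of each past sample, so that $k=1$. Otherwise construct it from the first $m$ observations of the $N_n$ samples of size at least $m$, so that $k=m$ and $N_n$ replaces $n$ in (4.6). Let $t_n=t_{\hat G}$.

On the exceptional event in (4.6), the conditional regret is at most $4$. Off that event Lemma 4.1 applies, and in the first construction $\tau_{\varepsilon^{-2}}\ge\tau_n$ because $\varepsilon^{-2}\le n$. The regret is thus at most $n^{-(1-o(1))\tau_n}$ in the first construction and $N_n^{-1+o(1)}$ in the second. Together with Theorem 3.1, this proves the following theorem.

THEOREM 4.1. *Let $\nu$ have a log-concave density, let $\mathcal G$ be the class of priors on $[-1,1]\subset(a_-,a_+)$, and let $m(j)\le\bar m$. Then*

$$D_n(\mathcal G)=(N_n+n^{\tau_n})^{-1+o(1)}.$$

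COROLLARY 4.1. *Let $\nu$ be any nondegenerate carrier, not necessarily log-concave, with $\nu\{|x|>t\}=O(\exp\{-t^\beta\})$ for some $\beta>1$.*

(i) *If $\nu$ is normal, then $D_n(\mathcal G)=n^{-1+o(1)}$ for every bounded sequence of sample sizes.*

(ii) *If $\nu$ is not normal, let $m(j)=2$ when $j$ is a power of $2$, and $m(j)=1$ otherwise. Then $Z\ne\emptyset$ and, as $n+1$ runs through the powers of $2$,*

$$D_n(\mathcal G)\ge\exp\Big\{-\Big(\frac{\beta}{\beta-1}\min_Zg+o(1)\Big)\frac{\log n}{\log\log n}\Big\}.$$

*For these sample sizes there is no $c>0$ for which some sequence of rules is a.o. $(n^{-c})$ at every $G\in\mathcal G$.*

PROOF. In (i), $Z=\emptyset$ and Theorem 4.1 applies.

In (ii), the tail condition gives $\Lambda(r)=O(r^{\beta/(\beta-1)})$, so $M$ is entire of finite order. If $M$ had no zeros, Hadamard's theorem would make $\log M$ a polynomial. Marcinkiewicz's theorem [7] says that such a polynomial has degree at most two, so $\nu$ would be normal. Hence $Z\neq\emptyset$. Since $\log r_n\ge(1-1/\beta)\log\log n-C$ and $N_n=O(\log n)$ along the stated subsequence, both assertions follow from Theorem 3.1. $\square$

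*Remark* 4.1. All three cases of (3.1) occur. In the following examples the past samples have size one and the present sample has size two.

(a) Gamma carriers of shape at least one and logistic carriers, scaled so that $\Theta\subset(a_-,a_+)$, have $Z=\emptyset$. The minimax regret is $n^{-1+o(1)}$.

(b) Let $\nu$ be the convolution of the density $e^{-2|x|}$ with the uniform law on $[-a,a]$. The zeros of $M$ are $i\pi j/a$ for integers $j\ne0$. The exponent $\min_Z\omega$ is continuous in $a$, and tends to $1$ as $a\to0$ and to $0$ as $a\to\infty$. Every exponent in $(0,1)$ is therefore the exact exponent of some family.

(c) For $\nu$ uniform on $[-1,1]$, we have $M(z)=(\sinh z)/z$ and $r_n\sim\log n$. The minimax regret is

$$\exp\{-(\log(\pi+\sqrt{1+\pi^2})+o(1))\log n/\log\log n\}.$$

With equal sample sizes it is $n^{-1+o(1)}$.

## 5. Empirical Bayes estimation under the assumption $\mathrm E|\theta|^{2+\gamma}\le B$

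Fix $\gamma>0$ and $B>0$, and let $\mathcal G_\gamma$ be the class of priors on the line which satisfy this assumption. Let $\varphi_k$ be the normal density with mean zero and variance $1/k$. Suppose that $\nu$ has density $b\varphi_1$, where

$$0<b_-\le b\le b_+<\infty\quad\text{and }b\text{ is not a.e. constant}.\tag{5.1}$$

This is normal sampling with a known selection weight. No centering or log-concavity is assumed. We have

$$M(z)=e^{z^2/2}L(z),\qquad L(z)=\int b(x)\varphi_1(x-z)dx.$$

Here $b_-\le L\le b_+$ on the real axis, and $|L(z)|\le b_+\exp\{(\mathrm{Im}\,z)^2/2\}$. Given $\theta$, the mean of $k$ observations has density

$$b_k(x)\varphi_k(x-\theta)L(\theta)^{-k},\qquad b_-^k\le b_k\le b_+^k.\tag{5.2}$$

The known function $b_k(x)$ is the conditional expectation of $\prod_j b(X_j)$, for $k$ standard normal variables $X_j$, given that their mean is $x$.

The function $L$ has zeros. Otherwise Hadamard's theorem would make $\log L$ a polynomial, which would be constant since it is bounded on the real axis. Then $b$ would be a.e. constant. Put

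$$d=\inf\{|\mathrm{Im}\,z|:L(z)=0\}.$$

Since $L'$ is bounded on horizontal strips, $d>0$. Moreover, $1/L$ is bounded on $|\mathrm{Im}\,z|\le h$ for each $h<d$. Indeed, the real translates of $L$ form a normal family whose limits are at least $b_-$ on the real axis. By Hurwitz's theorem, these limits have no zeros in $|\mathrm{Im}\,z|<d$.

Fix $k\ge1$. We assume that

$$m>k,\qquad n':=\#\{j\le n:m(j)\ge k\}=n^{1-o(1)},\qquad N':=\#\{j\le n:m(j)>k\}\le e^{o(\sqrt{\log n})}.\tag{5.3}$$

The simplest instance is $m(1)=\dots=m(n)=k<m$.

We first construct a rule by modifying the Fourier inversion of [9]. Fix $0<h<d$ and $0<\eta<1/2$, and put

$$s_1=(1-2\eta)(k\log n)^{1/2},\qquad s_2=(1-\eta)(k\log n)^{1/2}.$$

A function which is real on the real axis and bounded and analytic in $|\mathrm{Im}\,z|<h$ lies within $Ce^{-hs}$, uniformly on that axis, of a real entire function of exponential type $s$ (Achieser [1], Chapter V). Hence there is a real entire $Q$ with

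$$\sup_{\theta\in\mathbb R}|Q(\theta)-L(\theta)^{k-m}|\le Ce^{-hs_1},\qquad|Q(z)|\le Ce^{s_1|\mathrm{Im}\,z|}.\tag{5.4}$$

For $l=0,1$ define

$$W_{l,y}(\theta)=(\theta-y)^l\varphi_m(\theta-y)Q(\theta),\qquad q_l(y)=\int W_{l,y}L^{-k}dG.$$

Write $\hat W(t)=\int e^{-it\theta}W(\theta)d\theta$. In each of the $n'$ past samples of size at least $k$, let $\bar X_j$ be the mean of the first $k$ observations. Put

$$\hat q_l(y)=\frac1{2\pi n'}\sum_j\int_{-s_2}^{s_2}\hat W_{l,y}(t)\,e^{t^2/(2k)}\frac{e^{it\bar X_j}}{b_k(\bar X_j)}\,dt.$$

With $\bar Y$ the present sample mean and $\delta>0$, let

$$t_n=\bar Y+\frac{\hat q_1(\bar Y)}{\max\{\hat q_0(\bar Y),\delta\}}.\tag{5.5}$$

LEMMA 5.1. *Under (5.1) and (5.3), and with $\delta$ a suitable negative power of $n$, the rule (5.5) satisfies*

$$\sup_{G\in\mathcal G_\gamma}D_n(t_n,G)\le Ce^{-2hs_1}+Cn^{-c}.$$

PROOF. By (5.2),

$$\mathrm E[e^{it\bar X_j}/b_k(\bar X_j)]=e^{-t^2/(2k)}\int e^{it\theta}L^{-k}dG.$$

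Thus $\hat q_l(y)$ is unbiased for the inversion integral for $q_l(y)$, truncated at $\pm s_2$. The transforms $\hat W_{l,y}$ are bounded uniformly in $y$. For $|t|>s_1$, moving the contour a distance $(|t|-s_1)/m$ and using (5.4) gives

$$|\hat W_{l,y}(t)|\le C(1+|t|)\exp\{-(|t|-s_1)^2/(2m)\}.$$

Adding the variance and the squared truncation error, we obtain, for some $a>0$,

$$\sup_y\mathrm E[(\hat q_l(y)-q_l(y))^2]\le Cs_2^2\Big\{\frac{e^{s_2^2/k}}{n'}+e^{-(s_2-s_1)^2/m}\Big\}\le Cn^{-a}.\tag{5.6}$$

Let $v=QL^{m-k}-1$, so that $|v|\le Ce^{-hs_1}$, and let $\rho=q_1/q_0$. For large $n$, the rule $\bar Y+\rho(\bar Y)$ is Bayes for the prior proportional to $(1+v)G$. By (2.1), its mean squared distance from the Bayes rule for $G$ is at most

$$Ce^{-2hs_1}\mathrm E[\mathrm{Var}(\theta\mid\bar Y)]\le Ce^{-2hs_1}.$$

As in (3.5) of [9], we have the elementary inequality

$$\Big(\frac{\hat q_1}{\max\{\hat q_0,\delta\}}-\rho\Big)^2\le2\delta^{-2}\{(\hat q_1-q_1)^2+\rho^2(\hat q_0-q_0)^2\}+2\rho^21_{\{q_0<\delta\}}.\tag{5.7}$$

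Since $|\rho(\bar Y)|\le C\,\mathrm E[|\theta-\bar Y|\mid\bar Y]$, formula (5.2) shows that $\mathrm E[\rho(\bar Y)^4]\le C$. The density of $\bar Y$ is at most $Cq_0$, and $\mathrm E[\bar Y^2]\le C$. Splitting at $|\bar Y|=\delta^{-1/3}$ therefore gives $\mathrm P[q_0(\bar Y)<\delta]\le C\delta^{2/3}$.

By (5.6) and independence of $\bar Y$ from the past, the expectation of (5.7) at $\bar Y$ is at most $C\delta^{-2}n^{-a}+C\delta^{1/3}$. Take $\delta=n^{-a/3}$. $\square$

The next lemma shows that the first term in this bound is unavoidable.

LEMMA 5.2. *Under (5.1) and (5.3),*

$$\liminf\,(k\log n)^{-1/2}\log D_n(\mathcal G_\gamma)\ge-2d.$$

PROOF. Fix $\sigma>0$ and a zero $z_0$ of $L$ with $d'=\mathrm{Im}\,z_0>0$. Let $G_\sigma$ have density proportional to $L(\theta)^k\exp\{-\theta^2/(2\sigma)\}$. Let $G_0$ put mass $1-\lambda$ at zero and mass $\lambda$ on $G_\sigma$, where $\lambda>0$ is so small that $\int|\theta|^{2+\gamma}dG_0\le B/3$. Every $G_1$ of Section 2 then belongs to $\mathcal G_\gamma$. Choose $I$ so that $\Psi(z_0)\ne0$.

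Put $s=\{(k+1/\sigma)\log n\}^{1/2}$. For $|t|\ge s$ and real $\vartheta$, take

$$v(\theta)=\tfrac12(N'+1)^{-1/2}\cos(t\theta+\vartheta)\quad(\theta\ne0),\qquad v(0)=0.$$

By (5.2), the posterior under $G_\sigma$ after $k$ observations is normal with variance $(k+1/\sigma)^{-1}$. Hence

$$\chi_k(v)\le\exp\{-t^2/(2(k+1/\sigma))\}\le n^{-1/2}.$$

Each of the $N'$ larger samples has $\chi_{m(j)}(v)^2\le(N'+1)^{-1}$. Lemma 2.1 therefore applies. Optimizing over $t$ and $\vartheta$, we obtain

$$D_n(\mathcal G_\gamma)\ge\frac{c\Delta^2}{N'+1},\qquad\Delta=\sup_{|t|\ge s}|\hat J(t)|,\tag{5.8}$$

where

$$J=J_0/L^{m-k},\qquad J_0(z)=\Psi(z)\exp\{-(m+1/\sigma)z^2/2\}.$$

The entire function $J_0$ has Gaussian decay in each horizontal strip, and $J_0(z_0)\neq0$.

A contour shift gives $|\hat J(t)|\le Ce^{-d|t|/2}$. Put

$$J_1(z)=\frac1{2\pi}\int_{-s}^s\hat J(t)e^{itz}dt.$$

Then $|J_1(z)|\le Ce^{s|\mathrm{Im}\,z|}$. For fixed $0<\eta<1$, on the real axis,

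$$|J-J_1|\le\int_{|t|>s}\Delta^{1-\eta}(Ce^{-d|t|/2})^\eta dt\le C\Delta^{1-\eta}.$$

Fix $H>d'$. The entire function $F=J_0-L^{m-k}J_1$ is bounded in the strip $0\le\mathrm{Im}\,z\le H$. Its modulus is at most $C\Delta^{1-\eta}$ on the lower edge and at most $Ce^{sH}$ on the upper edge. Since $F(z_0)=J_0(z_0)$, the three-lines theorem gives

$$c\le\Delta^{(1-\eta)(1-d'/H)}e^{sd'}.$$

Insert this in (5.8) and use $\log(N'+1)=o(s)$. It follows that the lower limit in the lemma is at least

$$-\frac{2d'(1+1/(k\sigma))^{1/2}}{(1-\eta)(1-d'/H)}.$$

Now let $\eta\to0$, $H\to\infty$, $\sigma\to\infty$ and $d'\to d$. $\square$

Letting $h\to d$ and $\eta\to0$ in Lemma 5.1, and combining it with Lemma 5.2, gives the following theorem.

THEOREM 5.1. *Let $\nu$ have density $b\varphi_1$ with $b$ satisfying (5.1). Let the sample sizes be bounded and satisfy (5.3). Then, for every $\gamma>0$ and $B>0$,*

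$$D_n(\mathcal G_\gamma)=\exp\{-(2d+o(1))(k\log n)^{1/2}\}.$$

*Remark* 5.1. If $b$ is constant, take $k=1$ and $Q=1$ in the proof of Lemma 5.1. Then $v=0$, and the regret is $O(n^{-c})$ for every bounded sequence of sample sizes. If instead $b$ is proportional to $1+a\cos x$ with $0<a<1$, then $L(z)$ is proportional to $1+ae^{-1/2}\cos z$, and $d=\mathrm{arccosh}(e^{1/2}/a)$. Thus an arbitrarily small uniform perturbation of the normal density destroys the polynomial rate.

## 6. Concluding remarks

For priors on a compact interval and a log-concave carrier, Theorem 4.1 decides when a polynomial rate like that of [9] holds for every bounded sequence of sample sizes. It does so exactly when $M$ is not entire or has no zeros. The theorem also shows that, on the logarithmic scale, nothing is gained by combining the smaller past samples with the larger ones. When $M$ is entire and has a zero, the $n$ smaller samples are worth only $n^{o(1)}$ samples of the present size.

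The loss is confined to components whose sample size has seldom been reached before. By the proof of Theorem 4.1, the regret is $O((N_n+1)^{-1+\eta})$ for every $\eta>0$. Its sum over the first $n$ components is therefore at most $n^{o(1)}$, so bounds on the average regret cannot reveal the loss.

We have not identified the $o(1)$ terms in the exponents, and the estimator of Section 4 is not claimed to be easy to compute. The bound (3.5) holds for all carriers, but we have proved it sharp only for log-concave densities. Under the moment condition, our sharp result covers only the carriers (5.1) and the sample sizes (5.3).

## REFERENCES

[1] Achieser, N. I. (1956). *Theory of Approximation*, Ungar, New York.

[2] Birgé, L. (1983). Approximation dans les espaces métriques et théorie de l'estimation, *Z. Wahrsch. Verw. Gebiete*, **65**, 181-237.

[3] Butucea, C. and Tsybakov, A. B. (2004). Sharp optimality for density deconvolution with dominating bias, arXiv:math/0409471.

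[4] Chen, J. and Wu, Y. (2026). Sharp regret-Hellinger bounds and optimal rates for Gaussian empirical Bayes via polynomial approximation, arXiv:2605.02070.

[5] Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II, *Ann. Statist.*, **19**, 633-667.

[6] Jiang, W. (2020). On general maximum likelihood empirical Bayes estimation of heteroscedastic IID normal means, *Electron. J. Statist.*, **14**, 2272-2297.

[7] Marcinkiewicz, J. (1939). Sur une propriété de la loi de Gauss, *Math. Z.*, **44**, 612-618.

[8] O'Bryan, T. E. (1976). Some empirical Bayes results in the case of component problems with varying sample sizes for discrete exponential families, *Ann. Statist.*, **4**, 1290-1293.

[9] O'Bryan, T. E. and Susarla, V. (1976). Rates in the empirical Bayes estimation problem with non-identical components. Case of normal distributions, *Ann. Inst. Statist. Math.*, **28**, 389-397.

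[10] O'Bryan, T. E. and Susarla, V. (1977). Empirical Bayes estimation with non-identical components. Continuous case, *Austral. J. Statist.*, **19**.

[11] Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens, arXiv:1902.05616.

[12] Polyanskiy, Y. and Wu, Y. (2021). Sharp regret bounds for empirical Bayes and compound decision problems, arXiv:2109.03943.

[13] Ransford, T. (1995). *Potential Theory in the Complex Plane*, Cambridge University Press.

[14] Singh, R. S. (1979). Empirical Bayes estimation in Lebesgue-exponential families with rates near the best possible rate, *Ann. Statist.*, **7**, 890-902.

[15] Soloff, J. A., Guntuboyina, A. and Sen, B. (2025). Multivariate, heteroscedastic empirical Bayes via nonparametric maximum likelihood, *J. Roy. Statist. Soc. Ser. B*, **87**, 1-32.

[16] Trefethen, L. N. (2020). Quantifying the ill-conditioning of analytic continuation, *BIT*, **60**, 901-915.
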